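# Minimax Fast Rates for Maximum Entropy Exploration in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes an agent needs to learn a policy of nearly maximal visitation entropy. For tabular MDPs with $S$ states, $A$ actions and horizon $H$, Tiapkin et al. (2023) reach accuracy $\varepsilon$ with $\widetilde O(H^2SA/\varepsilon^2+H^8S^4A/\varepsilon)$ episodes, and they conjecture a rate in $1/\varepsilon$. We determine the optimal rate for the larger class of linear MDPs. If the transitions are linear in known features of dimension $D$, the minimax sample complexity for small $\varepsilon$ is
$$\widetilde\Theta\left(\frac{H^3D+HS}{\varepsilon}\right).$$
The costs of learning the dynamics and of learning the state distribution add up, and the number of actions enters only through logarithms. The algorithm is model-free, runs in polynomial time, and needs neither a coverage assumption nor a burn-in phase. Tabular MDPs are the special case $D=SA$.

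## 1 Introduction

An agent that receives no reward still has to decide where to go. Maximum visitation entropy exploration (MVEE) asks it to spread its visits over the state-action pairs as evenly as the dynamics allow (Hazan et al., 2019). We consider this problem in episodic Markov decision processes (MDPs), in the $(\varepsilon,\delta)$-PAC framework.

**Visitation entropy.** The first guarantees are due to Hazan et al. (2019), Cheung (2019) and Zahavy et al. (2021). The closest work to ours is Tiapkin et al. (2023). Following Grünwald and Dawid (2002), they treat MVEE as a game between a forecaster and a sampler, and they obtain the algorithms EntGame and RegEntGame of Table 1. They leave lower bounds open and conjecture that $\mathrm{poly}(S,A,H)/\varepsilon$ episodes suffice.

**Linear MDPs.** All these bounds pay for every state-action pair. A standard way to avoid this is to assume that the transitions are linear in known features (Jin et al., 2020). In this model, Lin et al. (2026) obtain a rate in $1/\varepsilon^2$, up to a projection error, for Lipschitz and smooth concave utilities. Their result covers the entropy once it is smoothed at a fixed level. Huang et al. (2023) treat convex objectives when features of the *next* state are known, without a computationally efficient policy search.

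**Regularized MDPs.** Rates in $1/\varepsilon$ are known when the reward is fixed and the policy is regularized. Tiapkin et al. (2024) obtain $\widetilde O(H^5D^2/\varepsilon)$ in linear MDPs at unit temperature, and Liu (2026) finds the sharp tabular rate with a generative model. In MVEE the reward depends on an unknown visitation distribution, so these results do not apply directly.

Our contributions are the following.

- We give an algorithm, LinEntGame, that solves MVEE in linear MDPs with $\widetilde O((H^3D+HS)/\varepsilon)$ episodes for every $\varepsilon\in(0,1)$ (Theorem 3.2). With $D=SA$ this improves both bounds of Tiapkin et al. (2023) and implies their conjecture.
- We show that both terms are necessary up to logarithmic factors (Theorem 4.1). In particular, the term $HS/\varepsilon$ remains even when $D$ is constant.

| Algorithm | Setting | Sample complexity |
|---|---|---|
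| MaxEnt (Hazan et al., 2019) | tabular | $\widetilde O(H^4S^2A/\varepsilon^3+S^3/\varepsilon^6)$ |
| Toc-UCRL2 (Cheung, 2019) | tabular | $\widetilde O(H^4S^2A/\varepsilon^2+H^3S/\varepsilon^3)$ |
| EntGame (Tiapkin et al., 2023) | tabular | $\widetilde O(H^4S^2A/\varepsilon^2)$ |
| RegEntGame (Tiapkin et al., 2023) | tabular | $\widetilde O(H^2SA/\varepsilon^2+H^8S^4A/\varepsilon)$ |
| **LinEntGame (this paper)** | linear, including tabular | $\widetilde O((H^3D+HS)/\varepsilon)$ |
| **Lower bound (this paper)** | linear | $\widetilde\Omega((H^3D+HS)/\varepsilon)$ |

*Table 1. Number of episodes for MVEE. The first two rows use the conversion to the episodic setting made by Tiapkin et al. (2023).*

## 2 Setting

A reward-free MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, a horizon $H$, a fixed initial state $s_1$ and unknown transitions $p_h(s'|s,a)$. We write $x=(s,a)$ and $x_h=(s_h,a_h)$.

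**Linear transitions.** The agent knows features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^D$ such that
$$p_h(s'|x)=\phi_h(x)^\top\mu_h(s')$$
for some unknown $\mu_h$. We assume no bound on the norms of $\phi_h$ or $\mu_h$. Every MDP has this form with $D=SA$ and indicator features.

**Policies and visitation distributions.** A general policy may use the history and internal randomness. A Markovian policy is a family $\pi_h(a|s)$. We denote by $d^\pi_h(s,a)$ and $d_h^\pi(s)$ the laws of $x_h$ and $s_h$ under $\pi$. Every policy has the same visitation distributions as the Markovian policy $d_h^\pi(s,a)/d_h^\pi(s)$.

**Additional notation.** We write $\mathcal H$ for the Shannon entropy, $p_hf(x)=\sum_{s'}p_h(s'|x)f(s')$ and $\langle d,r\rangle=\sum_{h,x}d_h(x)r_h(x)$. When a Markovian policy $\pi$ and a step $h$ are understood, we set
$$\pi f(s)=\sum_a\pi_h(a|s)f(s,a),\qquad f^\circ(s,a)=f(s,a)-\pi f(s).$$
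The divergence between the trajectory laws of two Markovian policies is
$$R(\pi\|\pi')=\mathbb E_\pi\sum_{h=1}^H\mathrm{KL}\big(\pi_h(s_h),\pi'_h(s_h)\big).$$

## 3 Visitation Entropy

The visitation entropy of $\pi$ is $\mathcal H_{\rm visit}(\pi)=\sum_{h=1}^H\mathcal H(d_h^\pi)$, where each entropy is taken over state-action pairs. The agent samples episodes with policies of its choice, stops, and outputs a general policy $\hat\pi$.

**Definition 3.1.** An algorithm is $(\varepsilon,\delta)$-PAC for MVEE if $\max_\pi\mathcal H_{\rm visit}(\pi)-\mathcal H_{\rm visit}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.

### 3.1 MVEE by Solving a Game with Features

We keep the prediction game of Tiapkin et al. (2023) and change both players. For a sufficiently large absolute constant $C_0$, set
$$L=\Big\lceil C_0\log\frac{2SAH}{\varepsilon\delta}\Big\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{L^2},\qquad \sigma=\frac{\varepsilon_0}{HS},\qquad \eta=\frac1{4L^4H},$$
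$$K=\frac L\eta,\qquad N=\Big\lceil\frac{\eta L^3}{\sigma}\Big\rceil,\qquad m=\Big\lceil\frac{L^8H^2D}{\varepsilon_0}\Big\rceil .$$
The game lasts $K$ rounds and starts from the uniform policy $\pi^1$.

**Forecaster-player.** In round $k$ the forecaster draws $N$ trajectories from $\pi^k$ and computes their empirical state distributions $\hat d^k_h$. Starting from $q^0\equiv\sigma$, it predicts
$$q^k_h(s)=(1-\eta)\,q_h^{k-1}(s)+\eta\,\big(\hat d_h^k(s)+\sigma\big).\tag{1}$$
The sampler then receives the reward
$$r_h^k(s,a)=\eta L\,\big(-\log q_h^k(s)-\log\pi_h^k(a|s)-3L\big).\tag{2}$$

**Sampler-player.** Given $\pi=\pi^k$ and $r=r^k$, the sampler draws two fresh batches from $\pi$, called *pilot* and *main*. Each consists of $L$ blocks of $m$ trajectories. Each of the following operations is carried out for all steps $h$, and we drop the index $h$.

1. *Uncertainty.* For a set $I$ of trajectories, define the leverage
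$$\mathrm{lev}_I(x)=\min\Big\{\|v\|_2^2:\ \sum_{i\in I}v_i\phi_h(x_h^i)=\phi_h(x)\Big\},\qquad\min\emptyset=\infty .$$
Let $\lambda(x)$ be the $\lceil L/2\rceil$-th smallest leverage of $x$ among the pilot blocks, and let $\beta=\min(1,L^5\lambda)$.

2. *Regression.* Let $I$ be a batch and $Y$ a function of the trajectory after step $h$. Put $\mathrm{Reg}_I[Y](x)=\sum_{i\in I}v_iY^i$. Here $v$ is the minimizer above if $\beta(x)<1$ and $\mathrm{lev}_I(x)\le\lambda(x)$, and $v=0$ otherwise.

3. *Bonus.* With $Y^r=\sum_{j>h}r_j(x_j)$, set
$$\tilde Q=r+\mathrm{Reg}_{\rm pilot}[Y^r],\qquad b=\min\big\{1,\max\big(\beta,\ \pi\beta,\ (\tilde Q^\circ)^2\big)\big\}.$$

4. *Critics.* With $Y^b=1-\prod_{j>h}(1-b_j(x_j))$, set
$$\hat Q=r+\mathrm{Reg}_{\rm main}[Y^r],\qquad \hat P=b+(1-b)\,\mathrm{Reg}_{\rm main}[Y^b].$$
If each visited pair $x$ raised an alarm with probability $b(x)$, then $\hat P$ would estimate the probability of an alarm from step $h$ onward.

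5. *Update.* With $\rho(t)=3t-t^2$, set
$$\hat U=\pi\hat Q+\rho(\pi\hat P),\qquad\hat\omega=e^{-L\max(\hat U,0)},\qquad\hat T=\hat Q^\circ+\rho'(\pi\hat P)\,\hat P^\circ,\tag{3}$$
and $\alpha=\hat\omega\hat T/L$. At any state where $\max_a|\alpha(s,a)|>1/2$, replace $\alpha(s,\cdot)$ by $0$. Return
$$\pi^+(a|s)=(1-e^{-L})\,\pi(a|s)\big(1+\alpha(s,a)\big)+e^{-L}/A .$$
This is a policy because $\pi\alpha=0$.

**Decision rule.** Let $w_k=(1-\eta)^{K-k}$. The output $\hat\pi$ draws an index $k\in\{1,\dots,K\}$ with probability $\eta w_k/(1-w_0)$ and follows $\pi^k$ for the whole episode.

> **Algorithm 1: LinEntGame**
>
> For $k=1,\dots,K$:
> 1. Sample $N$ trajectories from $\pi^k$, and compute $q^k$ by (1) and $r^k$ by (2).
> 2. Sample $2Lm$ trajectories from $\pi^k$, and let $\pi^{k+1}$ be the policy returned by the sampler-player.
>
> Output the mixture $\hat\pi$.

**Theorem 3.2.** *For all $\varepsilon,\delta\in(0,1)$, LinEntGame is $(\varepsilon,\delta)$-PAC for MVEE in every linear MDP of dimension $D$. The number of episodes it uses is*
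$$K(N+2Lm)=O\Big(\frac{L^{16}H^3D+L^6HS}{\varepsilon}\Big)=\widetilde O\Big(\frac{H^3D+HS}{\varepsilon}\Big).$$

The proof is in Appendix B. We have not optimized the powers of $L$.

**Space and time complexity.** A round computes $O(LH)$ pseudo-inverses of $D\times D$ Gram matrices and evaluates the regressions at $HSA$ points. Time and space are polynomial in $S,A,H,D,1/\varepsilon$ and $\log(1/\delta)$.

**Remark 3.3 (Effective number of states).** Suppose there is a set $\mathcal X$ of at most $n_{\mathcal X}\le HS$ pairs $(h,s)$ such that $\sum_{(h,s)\notin\mathcal X}d_h^\pi(s)\le\varepsilon/L^3$ for every $\pi$. With $\sigma=\varepsilon_0/n_{\mathcal X}$, the bound becomes $\widetilde O((H^3D+n_{\mathcal X})/\varepsilon)$. The agent must know $n_{\mathcal X}$ but not $\mathcal X$. See Appendix B.4.

**Comparison with earlier methods.** From RegEntGame we take the observation that the visitation entropy is strongly concave relative to $R$. That algorithm first learns a model that is accurate for all rewards, and its analysis bounds the sampling noise to first order. These two steps give the terms $H^8S^4A/\varepsilon$ and $H^2SA/\varepsilon^2$, and we avoid both.

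Several parts of the sampler come from earlier work.

- Monte Carlo critics with bonuses appear in Agarwal et al. (2020), and on-policy optimistic updates in Liu et al. (2023).
- Luo et al. (2021) use bonuses to cancel second-order terms weighted by the comparator's distribution.
- The factor $1+\alpha$ is the Prod update of Cesa-Bianchi et al. (2007).
- Geometric convergence under entropy regularization is due to Cen et al. (2022) and Lan (2023).

What we add is the bounded alarm probability, the damping factor $\hat\omega$, and the joint analysis of the two players.

### 3.2 Proof Sketch

We ignore logarithms here. Let $\pi^\star$ maximize a smoothed visitation entropy, and let $R_k=R(\pi^\star\|\pi^k)$.

**Curvature.** Up to the scale of the reward (2), $\pi^\star$ earns more than $\pi^k$ by $R_k+R(\pi^k\|\pi^\star)$, plus a term that the forecaster controls.

**The sampler's step.** The update turns this advantage into a decrease of $R_k$. Its errors are weighted by the distribution of $\pi^\star$, which the data need not cover. A concave potential moves them to the distribution of $\pi^k$ (Lemma B.5). There they reduce to an estimation term $HD/m$ and a variance term, and the curvature absorbs the variance term when $\eta\approx1/H$.

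**Counting episodes.** Each round contracts the error by $1-\eta$ and adds $HD/m$. After about $H$ rounds the error is $H^2D/m$, which explains the term $H^3D/\varepsilon$. The forecaster pools its samples over about $H$ rounds, so its total cost is only $HS/\varepsilon$ (Lemma B.3).

## 4 Lower Bound

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $S,H\ge4$, $A\ge2$, $5\le D\le SA$, $\delta\le1/4$ and $\varepsilon\le c/\log^6(HS)$. If an algorithm is $(\varepsilon,\delta)$-PAC for MVEE on all linear MDPs with these parameters and uses at most $n$ episodes, then*
$$n\ge\frac c\varepsilon\Big(H^3D+\frac{HS}{\log^6(HS)}\Big).$$

For the first term, the agent must estimate order $HD$ transition probabilities, each of which affects the entropy for order $H$ steps. The construction uses the waiting state of Domingues et al. (2021).

For the second term, the agent must decide which of two rarely visited regions has the larger entropy. This uses moment matching, as in the lower bounds for entropy estimation of Valiant and Valiant (2011) and Wu and Yang (2016). Appendix C gives self-contained proofs of both terms.

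## 5 Conclusion

We have determined the sample complexity of MVEE in linear MDPs up to logarithmic factors, jointly in $S,A,H,D$ and $\varepsilon$. Two questions remain.

**Logarithmic factors.** Ours are large, and the stated tuning is not meant for practical use. The exact logarithmic dependence is open.

**Beyond exact linearity.** The analysis relies on unbiased regressions. We do not know how the rate changes with misspecified or unknown features.

---

# Appendix

## A Notation

The symbols $C$, $O(\cdot)$ and $\lesssim$ hide absolute constants that do not depend on $C_0$. We take $C_0$ so large that $L$ exceeds all these constants and $2^{-L/2}\le(\varepsilon\delta/(2SAHL))^{20}$. In particular $A\le e^L$ and $\sigma\ge2e^{-L}$.

Put $\theta=L^{-2}$. Since $q^k\in[\sigma,2]$ and $\pi^k\ge e^{-2L}$, the reward (2) takes values in $[-\theta/H,0]$.

We write
$$\mathsf h(t)=-t\log t,\qquad \ell(z,y)=z\log(z/y)-z+y\ge0 .$$
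For probability vectors $\nu,\nu'$ we use the standard inequalities
$$\frac12\sum_i\frac{(\nu_i-\nu'_i)^2}{\nu_i+\nu'_i}\le\sum_i\big(\sqrt{\nu_i}-\sqrt{\nu'_i}\big)^2\le\mathrm{KL}(\nu,\nu').\tag{4}$$

## B Proofs for Visitation Entropy

### B.1 The Smoothed Objective

Let $\mathcal H_\pi(a_h|s_h)$ be the conditional entropy of $a_h$ given $s_h$ under $\pi$, and define
$$F(\pi)=\sum_{h,s}\mathsf h\big(d^\pi_h(s)+\sigma\big)+\sum_h\mathcal H_\pi(a_h|s_h).$$
By concavity, $-2\sigma\le\mathsf h(t+\sigma)-\mathsf h(t)\le\mathsf h(\sigma)$ for $t\in[0,1]$. Hence $|F-\mathcal H_{\rm visit}|\le HS\sigma L=L\varepsilon_0$.

For $y\in[\sigma,1+\sigma]^{H\times S}$, consider the regularized Bellman equations with $V^\star_{H+1}=0$:
$$Q^\star_h(s,a)=-\log y_h(s)+p_hV^\star_{h+1}(s,a),\qquad V_h^\star(s)=\log\sum_ae^{Q^\star_h(s,a)},\qquad\pi^\star_h=e^{Q_h^\star-V_h^\star}.$$
The map $y\mapsto(d_h^{\pi^\star}(s)+\sigma)_{h,s}$ is continuous, so it has a fixed point by Brouwer's theorem. From now on $y$ is such a fixed point and $\pi^\star$ is its policy. By construction,
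$$-\log y_h(s)-\log\pi_h^\star(a|s)=V_h^\star(s)-p_hV^\star_{h+1}(s,a).\tag{5}$$
Summing (5) along a trajectory of a Markovian policy $\pi$ gives
$$\mathbb E_\pi\Big[\sum_{j\ge h}\mathrm{KL}(\pi_j(s_j),\pi^\star_j(s_j))\,\Big|\,s_h\Big]=V_h^\star(s_h)-\mathbb E_\pi\Big[\sum_{j\ge h}\big(\mathcal H(\pi_j(s_j))-\log y_j(s_j)\big)\,\Big|\,s_h\Big].\tag{6}$$
Each summand on the right lies in $[-1,2L]$, and the last expectation equals $V_h^\star(s_h)$ when $\pi=\pi^\star$. Therefore the left side of (6) and $\log(1/\pi^\star)$ are both at most $3LH$.

**Lemma B.1.** *Let $\hat\pi$ be a mixture of Markovian policies $\pi^k$ with weights $c_k$, and let $\bar z_h(s)=d_h^{\hat\pi}(s)+\sigma$. Then*
$$\max_\pi F(\pi)-F(\hat\pi)\le\sum_{h,s}\ell\big(\bar z_h(s),y_h(s)\big)+\sum_kc_kR(\pi^k\|\pi^\star).$$

*Proof.* For $z=d^\pi+\sigma$, the vectors $z_h$ and $y_h$ have the same total mass. Thus $\sum\mathsf h(z)=-\sum\ell(z,y)-\sum z\log y$. Together with (6) at $h=1$, this gives for Markovian $\pi$
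$$F(\pi)=F(\pi^\star)-\sum\ell(z,y)-R(\pi\|\pi^\star).$$
So $\pi^\star$ maximizes $F$. The claim for mixtures follows because $-\sum z\log y$ is affine in $d^\pi$ and the conditional entropy is concave in $d^\pi$. ∎

**Lemma B.2.** *Let $\pi$ be Markovian with full support, let $q$ take values in $[\sigma,2]$, and put $u=\log(q/y)$. Let $Q$ be the action-value function of $\pi$ for the reward $g=-\log q-\log\pi-3L$. Then*
$$\langle d^{\pi^\star}-d^\pi,g\rangle=\sum_{h,s}\big(d_h^\pi(s)-d_h^{\pi^\star}(s)\big)u_h(s)+R(\pi^\star\|\pi)+R(\pi\|\pi^\star),$$
$$\mathbb E_\pi\sum_hQ_h^\circ(x_h)^2\lesssim H\sum_{h,s}d_h^\pi(s)u_h(s)^2+LH\,R(\pi\|\pi^\star).$$

*Proof.* Put $t=\log(\pi/\pi^\star)$. By (5), $g=-u-t+(V^\star_h-p_hV_{h+1}^\star-3L)$. The last term has the same value under all policies, and its action-value function does not depend on the action. We may therefore replace $g$ by $-u-t$ in both claims. The first claim follows at once.

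The variables $Q_h^\circ(x_h)$ are among the orthogonal increments of the Doob martingale of the return. Hence
$$\mathbb E_\pi\sum_h(Q_h^\circ)^2\le\mathbb E_\pi\Big(\sum_h(u_h+t_h)\Big)^2\le2H\,\mathbb E_\pi\sum_hu_h^2+2\,\mathbb E_\pi\Big(\sum_ht_h\Big)^2 .$$
Let $k_h=\mathrm{KL}(\pi_h(s_h),\pi_h^\star(s_h))$. Then $k_h=\mathbb E[t_h|s_h]=\mathbb E[t_h+e^{-t_h}-1|s_h]$.

For every real $t$ we have $t^2\le(2+\max(t,0))(t+e^{-t}-1)$, and here $t_h\le3LH$. So
$$\mathbb E_\pi\Big(\sum_h(t_h-k_h)\Big)^2\le\mathbb E_\pi\sum_ht_h^2\lesssim LH\,R(\pi\|\pi^\star).$$
The bound on (6) also gives
$$\mathbb E_\pi\Big(\sum_hk_h\Big)^2\le2\,\mathbb E_\pi\sum_hk_h\sum_{j\ge h}k_j\le6LH\,R(\pi\|\pi^\star).\qquad∎$$

Liu (2026) uses a similar martingale argument for a fixed reward.

### B.2 Analysis of the Forecaster-Player

Fix $(h,s)$ and drop it from the notation. Write
$$z_j=d_h^{\pi^j}(s)+\sigma,\qquad\hat z_j=\hat d^j_h(s)+\sigma,\qquad q_j=q_h^j(s),\qquad u_j=\log(q_j/y),\qquad\bar z=d_h^{\hat\pi}(s)+\sigma .$$
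Note that $w_{j-1}=(1-\eta)w_j$, $\sum_{j=1}^K\eta w_j=1-w_0$ and $w_0\le e^{-L}$.

**Lemma B.3.** *With probability at least $1-(2K+4)e^{-L}$, for all $k\le K$,*
$$\sum_{j\le k}\eta w_j\big[(z_j-y)u_j-L^{-2}z_ju_j^2\big]\ge\tfrac12w_k\,\ell(q_k,y)-C\sigma,$$
*and moreover $\ell(\bar z,y)\lesssim L\,\big(\ell(q_K,y)+\sigma\big)$.*

*Proof.* **A deterministic inequality.** For $t\in[\sigma,2]$ let
$$u(t)=\log(t/y),\qquad\gamma(t)=u(t)-\frac{u(t)^2}{4L},\qquad\Gamma(t)=\int_y^t\gamma .$$
Since $|u|\le L$, we have $1/(2t)\le\gamma'(t)\le3/(2t)$. So $\Gamma$ is convex and $\frac12\ell(t,y)\le\Gamma(t)\le\frac32\ell(t,y)$.

The function $t\gamma(t)-\Gamma(t)-yu(t)$ vanishes at $t=y$. Its derivative is $1-u/(2L)-e^{-u}$, which has the sign of $u$. Hence this function is nonnegative.

Using $\eta\hat z_j=(1-\eta)(q_j-q_{j-1})+\eta q_j$ and the convexity of $\Gamma$, we get
$$\eta\hat z_j\gamma(q_j)\ge(1-\eta)\big(\Gamma(q_j)-\Gamma(q_{j-1})\big)+\eta q_j\gamma(q_j)\ge\Gamma(q_j)-(1-\eta)\Gamma(q_{j-1})+\eta yu_j .$$
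Multiply by $w_j$ and sum. Since $w_0\Gamma(\sigma)\le3e^{-L}\le2\sigma$,
$$\sum_{j\le k}\eta w_j\big[\hat z_j\gamma(q_j)-yu_j\big]\ge\tfrac12w_k\ell(q_k,y)-2\sigma .$$
As $1/(4L)\ge(C+1)L^{-2}$, the first claim will follow from
$$\sum_{j\le k}\eta w_j(\hat z_j-z_j)\gamma(q_j)\le CL^{-2}\sum_{j\le k}\eta w_jz_ju_j^2+C\sigma .\tag{7}$$

**Concentration.** Let $\kappa=\eta/N$, so that $\kappa\le\sigma/L^3$. Let $(f_j)$ be predictable with $|f_j|\le1/\kappa$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the conditional log-moment generating function of $\eta f_j(\hat z_j-z_j)$ at $1$ is at most $\kappa\eta z_jf_j^2$. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum_{j\le k}\eta f_j(\hat z_j-z_j)\le\kappa\sum_{j\le k}\eta z_jf_j^2+L\qquad\text{for all }k.\tag{8}$$
We will apply (8) to four sequences.

Let $\tilde q_j=(1-\eta)q_{j-1}+\eta z_j$, which is predictable. Chernoff's bound and (4) give, with probability at least $1-2Ke^{-L}$ and for all $j$,
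$$(q_j-\tilde q_j)^2=\eta^2(\hat z_j-z_j)^2\le2L\kappa\,\eta(z_j+\hat z_j)\le2L\kappa\,(q_j+\tilde q_j).\tag{9}$$
Because $q_j,\tilde q_j\ge\sigma\ge L^3\kappa$, this implies $1/2\le q_j/\tilde q_j\le2$.

Next, $\eta\hat z_j/q_j=1-(1-\eta)q_{j-1}/q_j\le\log\frac{q_j}{(1-\eta)q_{j-1}}$. Summing gives $\sum_j\eta\hat z_j/q_j\le L+2\eta K=3L$. Applying (8) with $f_j=-1/\tilde q_j$ then yields
$$\sum_{j\le K}\eta(z_j+\hat z_j)/\tilde q_j\lesssim L.\tag{10}$$

**Proof of (7).** By (9) and (10), replacing $\gamma(q_j)$ with $\gamma(\tilde q_j)$ changes the left side of (7) by at most
$$C\sum_j(q_j-\tilde q_j)^2/\tilde q_j\lesssim L^2\kappa\le\sigma .$$
Apply (8) with $f_j=(L/\sigma)w_j\gamma(\tilde q_j)$, noting that $|\gamma|\le\frac54|u|$. This gives
$$\sum_{j\le k}\eta w_j(\hat z_j-z_j)\gamma(\tilde q_j)\le2L^{-2}\sum_{j\le k}\eta w_jz_ju(\tilde q_j)^2+\sigma .$$
By (9), $u(\tilde q_j)^2\le2u_j^2+CL\kappa/\tilde q_j$. One more use of (10) proves (7).

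**The second claim.** Let $\bar q=w_0\sigma+\sum_j\eta w_jz_j$. Then $|\bar q-\bar z|\le w_0\le\sigma$ and $q_K-\bar q=\sum_j\eta w_j(\hat z_j-z_j)$. Applying (8) with $f_j=\pm w_j\sqrt{L/(\kappa y)}$ gives
$$|q_K-\bar q|\le\sqrt{\kappa L/y}\,(\bar q+y)\le\tfrac12|\bar q-y|+\sqrt{\sigma y}.$$
Hence $|\bar z-y|\lesssim|q_K-y|+\sqrt{\sigma y}$.

Let $\Lambda(t)=\min(t^2/y,|t|)$. It is increasing in $|t|$ and satisfies $\Lambda(t+t')\le4\Lambda(t)+4\Lambda(t')$. For $z\in[\sigma,2]$,
$$\tfrac16\Lambda(z-y)\le(\sqrt z-\sqrt y)^2\le\ell(z,y)\le\min\big((z-y)^2/y,\ L|z-y|\big)\le L\,\Lambda(z-y).$$
Since $\Lambda(\sqrt{\sigma y})\le\sigma$, the claim follows. ∎

### B.3 Analysis of the Sampler-Player

Fix a Markovian policy $\pi$ with full support and a reward $r$ with values in $[-\theta/H,0]$. Let $Q\in[-\theta,0]$ be the action-value function of $\pi$. Given the pilot batch, which determines $b$, define
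$$M_h(x)=\mathbb E_\pi[Y^b\,|\,x_h=x],\qquad P=b+(1-b)M .$$
Then $M_h=p_h(\pi P_{h+1})$, with $P_{H+1}=0$. Define $U,\omega,T$ as in (3), with $Q,P$ in place of $\hat Q,\hat P$.

**Lemma B.4.** *With probability at least $1-8HSA\,2^{-L/2}$, the following hold.*

*(a) $\mathrm{lev}_{\rm main}\le\lambda$ at every $(h,x)$.*

*(b) $\mathbb E_\pi\sum_h\beta_h(x_h)\le32L^5HD/m$.*

*(c) $|\tilde Q-Q|$, $|\hat Q-Q|$ and $|\hat P-P|$ are at most $\theta\sqrt\beta$ at every $(h,x)$.*

*Proof.* We bound the failure probabilities for a fixed $(h,x)$ and then take a union bound. The leverage in a batch is at most the leverage in any of its blocks. In particular $\mathrm{lev}_{\rm pilot}\le\lambda$ always.

(a) Order the $2L$ i.i.d. block leverages, breaking ties at random. If (a) fails, the $\lceil L/2\rceil$ smallest all come from the pilot batch. This has probability at most $2^{-L/2}$.

(b) Let $\bar\lambda(x)=\mathbb E\min(1,\mathrm{lev}_I(x))$ for one block $I$. By Markov's inequality, a block has $\min(1,\mathrm{lev}_I(x))>16\bar\lambda(x)$ with probability at most $1/16$. The probability that at least $L/2$ blocks do so is at most $2^L16^{-L/2}=2^{-L}$. Otherwise $\beta(x)\le16L^5\bar\lambda(x)$.

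It remains to average $\bar\lambda$, for which we use the leave-one-out argument of Forster and Warmuth (2002) and Cohen et al. (2015). Take $m+1$ i.i.d. feature vectors $\phi^i$ drawn under $d_h^\pi$. Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $\phi^i$. Then $\phi^i=\sum_j\Pi_{ij}\phi^j$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$.

If $\Pi_{ii}<1$, the weights $\Pi_{ij}/(1-\Pi_{ii})$, $j\ne i$, represent $\phi^i$ and have squared norm $\Pi_{ii}/(1-\Pi_{ii})$. So in all cases the leverage of $\phi^i$ with respect to the other vectors, truncated at $1$, is at most $2\Pi_{ii}$. Since $\operatorname{tr}\Pi\le D$, exchangeability gives $\mathbb E_\pi\bar\lambda(x_h)\le2D/(m+1)$.

(c) If $\beta(x)=1$, then $b(x)=1$ and $v=0$. So $\hat P(x)=P(x)$, and the two other errors are at most $\theta$.

Suppose $\beta(x)<1$. Condition on the step-$h$ pairs of the batch, and for the main batch also on the pilot batch. The responses $Y^i$ are then independent and lie in an interval of length $1$. Since $\pi$ is Markovian and the MDP is linear, $\mathbb E_\pi[Y|x_h]$ is linear in $\phi_h(x_h)$.

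Whenever the minimizer $v$ is used, the regression is therefore unbiased and $\|v\|^2\le\beta(x)/L^5$. By Hoeffding's inequality, its error exceeds $\theta\sqrt{\beta(x)}$ with probability at most $2e^{-2L}$. On the event (a), the minimizer is used in both batches. ∎

In the next lemma, no error term involves the distribution of $\pi^\star$.

**Lemma B.5.** *There are a variable $G\ge0$, determined by the pilot batch, and a variable $\xi$ with*
$$\mathbb E[e^{t\xi}\,|\,{\rm pilot}]\le\exp\big(8t^2L^{-5}R(\pi^\star\|\pi)\,G\big)\qquad\text{for all }t\in\mathbb R,\tag{11}$$
*such that on the event of Lemma B.4,*
$$L\big(R(\pi^\star\|\pi)-R(\pi^\star\|\pi^+)\big)\ge\langle d^{\pi^\star}-d^\pi,r\rangle-6\,\mathbb E_\pi\sum_h(Q_h^\circ)^2-C\Big(\frac{L^5HD}m+LHe^{-L}\Big)+\frac G{20}+\xi .$$

*Proof.* Set $W=b+(P^\circ)^2\le2$ and $G=\mathbb E_{\pi^\star}\sum_h\omega_h(s_h)W_h(x_h)$.

**Step 1: a concave potential.** Let $\psi(t)=\int_0^te^{-L\max(t',0)}dt'$. This function is concave, $\psi(t)\le t$, and $\psi'(U)=\omega\le1$. By Jensen's inequality,
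$$p_h\rho(\pi P_{h+1})\le\rho(M)=\rho(\pi P)+\rho'(\pi P)(M-\pi P)-(M-\pi P)^2 .$$
We have $M-\pi P=P^\circ-b(1-M)$ and $\rho'\ge1$ on $[0,1]$. Also $p_h(\pi Q_{h+1})-\pi Q_h=Q^\circ-r$. Therefore
$$p_hU_{h+1}-U_h\le T-r-J,\qquad\text{where }J=b(1-M)+(M-\pi P)^2 .$$
Concavity of $\psi$ and $r\le0$ now give
$$p_h\psi(U_{h+1})-\psi(U_h)\le\omega\,(T-r-J)\le\omega\,(T-J)-r .$$
Sum this along a trajectory of $\pi^\star$. We have $U_{H+1}=0$ and $\psi(U_1(s_1))\le U_1(s_1)\le\langle d^\pi,r\rangle+3\,\mathbb E_\pi\sum_hb_h$. Hence
$$\mathbb E_{\pi^\star}\sum_h\omega T\ge\langle d^{\pi^\star}-d^\pi,r\rangle-3\,\mathbb E_\pi\sum_hb+\mathbb E_{\pi^\star}\sum_h\omega J.\tag{12}$$

We claim that
$$\omega J\ge\omega W/18-e^{-L}.\tag{13}$$
If $\pi P>1/2$, then $U\ge5/4-\theta\ge1$. So $\omega\le e^{-L}$, and (13) holds.

Suppose $\pi P\le1/2$. We always have $(P^\circ)^2\le2J$. If $M\le3/4$, then $b\le4b(1-M)$. If $M>3/4$, then $b\le1\le16(M-\pi P)^2$. In both cases $W\le18J$, which proves (13).

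**Step 2: estimation errors.** Work on the event of Lemma B.4, and put $e^Q=\hat Q-Q$ and $e^P=\hat P-P$. We have $\beta\le b$ and $\pi\beta\le b$. So each error in Lemma B.4(c), its $\pi$-average and its centered version are all $O(\theta\sqrt b)$.

By the definition of $b$, it follows that $|Q^\circ|\le2\sqrt b$ and $b\le2(Q^\circ)^2+2\beta+2\pi\beta$. With Lemma B.4(b), this gives
$$3\,\mathbb E_\pi\sum_hb\le6\,\mathbb E_\pi\sum_h(Q^\circ)^2+CL^5HD/m.\tag{14}$$
It also follows that $|T|,|\hat T|\lesssim\sqrt W$ and $|\hat U-U|\lesssim\theta\sqrt b$. The last bound implies $|\hat\omega/\omega-1|\lesssim\sqrt b/L$.

Let $\chi(x)$ be the indicator that the main regression at $x$ uses the minimizer $v$, and define
$$\zeta=\chi\,\big(e^Q+\rho'(\pi P)\,e^P\big).$$
On our event, $\chi=0$ only where $\beta=1$. There $e^P=0$ and $|e^Q|\le\theta\beta$. Thus
$$\hat T-T-\zeta^\circ=\big((1-\chi)e^Q\big)^\circ-2(\pi e^P)\,\hat P^\circ=O(\theta W).$$
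Consequently $\hat\omega\hat T=\omega(T+\zeta^\circ)+O(\omega W/L)$. Also $|\alpha|\lesssim\omega\sqrt W/L$, so $|\alpha|\le1/2$ and $\alpha$ is never reset.

Using $\log(1+\alpha)\ge\alpha-\alpha^2$, we obtain
$$L\log\frac{\pi^+}{\pi}\ge\omega\,(T+\zeta^\circ)-\frac{C\omega W}L-2Le^{-L}.$$
Take $\mathbb E_{\pi^\star}\sum_h$ of this inequality and apply (12), (13) and (14). Since $1/18-C/L\ge1/20$, the stated inequality holds with
$$\xi=\mathbb E_{\pi^\star}\sum_h\omega\,\zeta^\circ=\sum_{h,s,a}d_h^{\pi^\star}(s)\,\omega_h(s)\,(\pi_h^\star-\pi_h)(a|s)\,\zeta_h(s,a).$$

**Step 3: the noise term.** The variable $\xi$ is defined whether or not the event of Lemma B.4 holds. Given the pilot batch, the coefficients of $\zeta$ in $\xi$ are deterministic.

Each $\zeta_h(x)$ equals $\sum_iv_i(Z^i-\mathbb E[Z^i|x_h^i])$, where $Z=Y^r+\rho'(\pi P(s))(1-b(x))Y^b$ lies in an interval of length $4$. Condition on the step-$h$ pairs of the main batch and apply Hoeffding's lemma. This shows that, given the pilot batch, $\zeta_h(x)$ is centered and sub-Gaussian with parameter $2\sqrt{\beta_h(x)/L^5}$.

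By Hölder's inequality, sub-Gaussian parameters are subadditive, without any independence. By Cauchy–Schwarz and (4), the parameter of $\xi$ is therefore at most
$$\frac2{L^{5/2}}\Big(\sum d^{\pi^\star}_h(s)\frac{(\pi^\star-\pi)^2}{\pi^\star+\pi}\Big)^{1/2}\Big(\sum d_h^{\pi^\star}(s)\,\omega^2(\pi^\star+\pi)\beta\Big)^{1/2}\le\frac2{L^{5/2}}\sqrt{2R(\pi^\star\|\pi)}\,\sqrt{2G},$$
where both sums run over $(h,s,a)$. This is (11). ∎

### B.4 Proof of Theorem 3.2

Write $R_k=R(\pi^\star\|\pi^k)$ and $R_k'=R(\pi^k\|\pi^\star)$. Let $G_k,\xi_k$ be given by Lemma B.5 in round $k$, applied conditionally on everything that precedes the pilot batch. We work on the events of Lemma B.3 for all $(h,s)$ and of Lemma B.4 for all rounds.

**One round.** The reward (2) is $\eta Lg$, with $g$ as in Lemma B.2. Insert Lemma B.2 into Lemma B.5 and divide by $L$. Since $\eta H=1/(4L^4)$, the variance term is at most
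$$\eta\Big(L^{-2}\sum_{h,s}d^{\pi^k}u_k^2+\tfrac12R'_k\Big).$$
Moreover $L^4HD/m+He^{-L}\lesssim\eta\varepsilon_0$. We obtain
$$R_{k+1}-(1-\eta)R_k+\frac\eta2R_k'+\eta\sum_{h,s}\big[(z_k-y)u_k-L^{-2}d^{\pi^k}u_k^2\big]\le C\eta\varepsilon_0-\frac{G_k/20+\xi_k}L.\tag{15}$$

**Summing the rounds.** Multiply (15) by $w_k$ and sum. Use Lemma B.3 with $d^{\pi^k}\le z_k$, together with $HS\sigma=\varepsilon_0$ and $w_0R_1\le e^{-L}H\log A\le\varepsilon_0$. For every $k\le K$,
$$w_kR_{k+1}+\frac12\sum_{j\le k}\eta w_jR_j'+\frac{w_k}2\sum_{h,s}\ell(q_k,y)\le C\varepsilon_0-\frac1L\sum_{j\le k}w_j\Big(\frac{G_j}{20}+\xi_j\Big).\tag{16}$$

**Absorbing the noise.** Let $I_j=\mathbf 1\{w_{j-1}R_j\le L\varepsilon_0\}$, which is known before round $j$. When $I_j=1$,
$$\frac{8w_j^2R_jG_j}{L^5\varepsilon_0^2}\le\frac{16\,w_jG_j}{L^4\varepsilon_0}\le\frac{w_jG_j}{20\,\varepsilon_0}.$$
By (11), the process $\exp\big(-\varepsilon_0^{-1}\sum_{j\le k}I_jw_j(G_j/20+\xi_j)\big)$ is therefore a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,
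$$\sum_{j\le k}I_jw_j(G_j/20+\xi_j)\ge-L\varepsilon_0\qquad\text{for all }k .$$

We have $I_1=1$. If $I_1=\dots=I_k=1$, the right side of (16) is at most $(C+1)\varepsilon_0\le L\varepsilon_0$. All terms on the left are nonnegative, so $I_{k+1}=1$. By induction,
$$\sum_{j\le K}\eta w_jR_j'+\sum_{h,s}\ell(q_K,y)\lesssim\varepsilon_0 .$$

**Conclusion.** The second claim of Lemma B.3 gives $\sum_{h,s}\ell(\bar z,y)\lesssim L\varepsilon_0$. By Lemma B.1 and the bound $|F-\mathcal H_{\rm visit}|\le L\varepsilon_0$,
$$\max_\pi\mathcal H_{\rm visit}(\pi)-\mathcal H_{\rm visit}(\hat\pi)\le CL\varepsilon_0=C\varepsilon/L\le\varepsilon .$$
The total failure probability is at most $HS(2K+4)e^{-L}+8KHSA\,2^{-L/2}+e^{-L}\le\delta$. Finally, $KN\le K+L^6HS/\varepsilon$ and $2KLm\lesssim L^{16}H^3D/\varepsilon$. ∎

*Proof of Remark 3.3.* Apply Lemma B.3 only on $\mathcal X$, where $|\mathcal X|\sigma\le\varepsilon_0$. The pairs outside $\mathcal X$ enter in three places.

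- Since $|u_k|\le L$, they contribute at least $-3\varepsilon_0$ to the sum over $(h,s)$ in (15).
- Since $\ell(\bar z,y)\le L|\bar z-y|$, they contribute at most $2\varepsilon_0$ in Lemma B.1.
- For $t\in[0,1]$ we have $|\mathsf h(t+\sigma)-\mathsf h(\sigma)|\le Lt$ and $\mathsf h(t)\le Lt+e^{-L}$. So their contribution to $F-\mathcal H_{\rm visit}$ is within $3\varepsilon_0$ of a constant that does not depend on the policy.

The rest of the proof is unchanged, and now $KN\le K+L^6n_{\mathcal X}/\varepsilon$. ∎

## C Proof of Theorem 4.1

It suffices to prove each of the two terms separately. Features are padded with zeros to dimension $D$.

### C.1 The Term $H^3D/\varepsilon$

**Construction.** Let
$$H'=\lfloor H/2\rfloor,\qquad g=\min(S-3,D-4),\qquad j=\min\big(\lfloor A/2\rfloor,\lfloor(D-4)/g\rfloor\big).$$
If $j=\lfloor(D-4)/g\rfloor$, then $gj\ge(D-4)/2$. Otherwise $g=S-3$ and $gj\ge SA/12$. In both cases $D/12\le gj\le D-4$.

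There are a waiting state $s_1$, $g$ gate states, and two absorbing states $\oplus$ and $\ominus$. Unused states lead to $\ominus$. At step $h$, whatever the action, the waiting state moves to a uniformly random gate with probability $1/\max(H'-h+1,1)$ and otherwise stays. Each episode thus visits exactly one pair (step, gate), uniform among the $H'g$ pairs with $2\le h\le H'+1$.

At each gate, form $j$ pairs of disjoint action classes, each class of size $\lfloor A/(2j)\rfloor$. To each triple $i$ = (step, gate, pair) attach an unknown sign $\varsigma_i$. The two classes of the pair lead to $\oplus$ with probabilities $1/4+\varsigma_i\Delta$ and $1/4-\varsigma_i\Delta$. All other gate actions lead to $\oplus$ with probability $1/4$. The remaining probability goes to $\ominus$. We will ensure $H\Delta\le1/12$.

This MDP is linear with $gj+4$ features that do not depend on the signs. They are four indicators of the type of state, and one feature with values in $\{0,\pm1\}$ for each gate and pair.

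**The cost of a wrong sign.** Let $\pi_h(s)$ be the action law of a policy at gate $s$ and step $h$. It does not depend on the signs, even for a general policy. Writing avg for the average over the $H'g$ pairs, we have
$$\mathcal H_{\rm visit}(\pi)\le\mathrm{const}+\operatorname{avg}_{h,s}\mathcal H(\pi_h(s))+\sum_t\big[\mathsf h(d_t^\pi(\oplus))+\mathsf h(d_t^\pi(\ominus))\big],$$
with equality when the actions outside the gates are uniform.

The last sum is concave and differentiable in the laws $\pi_h(s)$. By the first-order conditions, the maximizer $\pi^*$ satisfies
$$\pi_h^*(a|s)\propto\exp\big(\nu_h\,p_h(\oplus|s,a)\big),\qquad\nu_h=\sum_{t>h}\log\frac{d_t^{\pi^*}(\ominus)}{d_t^{\pi^*}(\oplus)}.$$
Bounding the concave sum by its tangent at $\pi^*$ gives
$$\mathcal H_{\rm visit}(\pi^*)-\mathcal H_{\rm visit}(\pi)\ge\operatorname{avg}_{h,s}\mathrm{KL}(\pi_h(s),\pi_h^*(s)).$$

Each ratio in $\nu_h$ lies in $[2,5]$, and $H-h\ge H/4$. So $\frac H4\log2\le\nu_h\le H\log5$. Under $\pi^*$, each class therefore has mass $\gtrsim1/j$, and the two masses in a pair have ratio $e^{2\nu_h\Delta}$. Their square roots differ by $\gtrsim H\Delta/\sqrt j$.

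Estimate $\varsigma_i$ by the class to which $\hat\pi$ gives more mass. A wrong estimate contributes $\gtrsim H^2\Delta^2/j$ to the squared Hellinger distance between the class masses. By (4) and data processing, the suboptimality of $\hat\pi$ is at least $c_1H^2\Delta^2$ times the fraction of wrong signs, for an absolute constant $c_1>0$.

Choose $\Delta^2=8\varepsilon/(c_1H^2)$. This satisfies $H\Delta\le1/12$ when $c$ is small. For a PAC algorithm, the expected fraction of wrong signs is then at most $1/8+\delta\le3/8$.

**Assouad's argument.** Draw $\varsigma$ uniformly, and let $\varsigma^i$ be $\varsigma$ with sign $i$ flipped. Let $\mathbb P_\varsigma$ be the law of the whole interaction. The error probability for sign $i$ is at least $\frac12\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\varsigma,\mathbb P_{\varsigma^i})\big)$. So the total variation, averaged over $i$ and $\varsigma$, is at least $1/4$.

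Let $n_i$ count the episodes that play an action of triple $i$, so that $\sum_in_i\le n$. The chain rule gives $\mathrm{KL}(\mathbb P_\varsigma,\mathbb P_{\varsigma^i})\lesssim\Delta^2\,\mathbb E_\varsigma n_i$. By the inequalities of Pinsker and Jensen, $1/4\lesssim\Delta\sqrt{n/(H'gj)}$. Hence $n\gtrsim HD/\Delta^2\gtrsim H^3D/\varepsilon$.

### C.2 The Term $HS/\varepsilon$

Let $B=\lceil\log(20HS)\rceil$. If $S<2B+3$, the claim follows from Section C.1. Otherwise let $k=B\lfloor(S-3)/(2B)\rfloor$, so that $k\ge S/8$.

**Construction.** There are the initial state, a decision state, a sink, and two groups $\mathcal X_+,\mathcal X_-$ of $k$ states each. Unused states lead to the sink.

From $s_1$, every action leads to the decision state with probability $\varrho$ and to the sink otherwise. At the decision state, $\lfloor A/2\rfloor$ actions select each group. If $A$ is odd, the last action selects a group by a fair coin. At every step $h\ge3$, the state is drawn afresh from a distribution $\mu_h^\pm$ on the selected group. This MDP is linear with four known features, for the initial state, the sink and the two groups.

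Split each group into blocks of $B$ states, each identified with $\mathbb Z_B$. For each step and block, draw an independent uniform shift $J\in\mathbb Z_B$, and give state $i$ of that block the mass
$$\frac1k\Big(1-\cos\frac{2\pi(i+J)+\vartheta}B\Big).$$
Each block has mass $B/k$. One group has phase $\vartheta=0$ and the other has $\vartheta=\pi$. The two hypotheses differ in which group has which phase.

**The entropies differ.** Let $f(t)=(1-\cos t)\log(1-\cos t)$. The entropy of a group with phase $\vartheta$ is
$$E_\vartheta=\log k-\frac1B\sum_{i\in\mathbb Z_B}f\Big(\frac{2\pi i+\vartheta}B\Big).$$
We have $\log(1-\cos t)=-\log2-2\sum_{l\ge1}\cos(lt)/l$. So for $l\ge2$, the coefficient of $\cos(lt)$ in $f$ is $f_l=2/(l(l^2-1))$. Averaging over $i$ keeps only the frequencies divisible by $B$. Hence
$$E_\pi-E_0=2\sum_{l\text{ odd}}f_{lB}\ge\Delta:=4/B^3 .$$

**A PAC algorithm identifies the phases.** Suppose a policy has action law $\nu$ at the decision state and selects the group of phase $\pi$ with probability $1/2+t$. Its visitation entropy is at most
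$$\mathrm{const}+\varrho\Big[\mathcal H(\nu)+(H-2)\Big(\mathsf h(\tfrac12+t)+\mathsf h(\tfrac12-t)+t\,(E_\pi-E_0)\Big)\Big],$$
with equality when all other actions are uniform. If $t\le0$, the bracket is at most $\log A+(H-2)\log2$.

Now put mass $(1\pm v)/A$ on the actions that select the two groups, so that $t=v\lfloor A/2\rfloor/A\ge v/3$. Bounding KL by $\chi^2$ gives $\mathcal H(\nu)\ge\log A-9t^2$ and $\mathsf h(\frac12+t)+\mathsf h(\frac12-t)\ge\log2-4t^2$. With $t=\Delta/26$, the bracket exceeds $\log A+(H-2)\log2$ by at least $(H-2)\Delta^2/52$.

Choose $\varrho=104\,\varepsilon/((H-2)\Delta^2)$. The assumption on $\varepsilon$ ensures $\varrho\le1$. Every policy with $t\le0$ is then at least $2\varepsilon$-suboptimal. So the group that $\hat\pi$ prefers identifies the hypothesis with probability at least $3/4$.

**The phases are hard to identify.** For each step and group, draw in advance a list of $n_0=\lfloor k/8\rfloor$ samples from $\mu_h^\pm$. The block labels of these samples are uniform under both hypotheses. A given block receives at least $B$ samples with probability at most
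$$\binom{n_0}B(B/k)^B\le(e/8)^B\le e^{-B}.$$
So with probability at least $19/20$, every block at every step receives fewer than $B$ samples.

Suppose a block receives $l<B$ samples. The conditional probability that their positions are $i_1,\dots,i_l$ is
$$\frac1B\sum_{J\in\mathbb Z_B}\prod_{t=1}^l\frac1B\Big(1-\cos\frac{2\pi(i_t+J)+\vartheta}B\Big).$$
This is the average of a trigonometric polynomial of degree less than $B$ over $B$ equally spaced points. It equals the constant coefficient of that polynomial, so it does not depend on $\vartheta$. The lists under the two hypotheses can thus be coupled to agree with probability at least $19/20$.

Suppose $n\varrho\le k/160$. By Markov's inequality, with probability at least $19/20$ no more than $n_0$ episodes reach the decision state, and then the lists suffice to simulate the interaction. The outputs under the two hypotheses can therefore be coupled to agree with probability at least $9/10$. This contradicts identification with probability $3/4$ under each hypothesis. Hence
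$$n>\frac k{160\varrho}\gtrsim\frac{HS}{\varepsilon B^6},$$
which completes the proof of Theorem 4.1. ∎
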